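\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ups}{\mathbf{u}_{PS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\LARGE \bf An Elementary Convergence Proof for Robust Control
under Decision-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a control input changes the noise that it must withstand, one can
alternate between estimating confidence sets for the noise and solving a
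robust control problem over them. Zhang, Ratliff and Dong showed that this
iteration approaches a performatively stable control at a linear rate. We
give a short, self-contained proof. Comparing two robust controls at their
midpoint replaces the subdifferential argument. Measuring quantile errors
in relative terms replaces the entropy-method concentration theorem by a
binomial count. The proof requires no smoothness of the noise density and no
uniform lower bound on its hazard rate. It gives an explicit sample size and
allows every contraction factor below $1$, instead of $1/2$. We use the
alignment hypothesis in the form applied in the original proof, and show that
its printed wording does not suffice.
\end{abstract}

\section{Introduction}
A robust controller is designed against a set of disturbances. If that set is
estimated from data and the disturbances respond to the control, then each
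new design invalidates the estimate on which it was based. In \cite{zrd}, the
authors address this with \emph{empirical iterative refinement of performative
control} (E-IRPC), which collects new data after every redesign. Their main
result \cite[Theorem~5]{zrd} says that, with high probability, the iterates
enter a prescribed neighborhood of a unique stable control at a linear rate
and stay there.

The original proof has two ingredients. The first is a contraction estimate
for the infinite-sample iteration \cite[Theorem~3]{zrd}, obtained from
subgradients of the worst-case loss at its minimizers. The second is the
quantile concentration theorem of Zhang and Ong \cite[Theorem~2]{zo}. That
theorem rests on a modified logarithmic Sobolev inequality, an exponential
Efron--Stein inequality, bounds on spacings, and a bias estimate for order
statistics.

Our proof uses neither ingredient. For the contraction, we evaluate two
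ordinary gradients at the midpoint of the two minimizers and subtract. For the
sampling error, we use the fact that a non-decreasing hazard rate controls the
\emph{relative} error of a sample quantile, with constants that do not depend
on the distribution. A small relative error can be absorbed into the
contraction, so no distributional constants have to be tracked along the
iterates. Beyond basic convexity, we invoke only Banach's fixed-point theorem
and Markov's inequality.

The printed statement in \cite{zrd} needs three corrections. The condition
that the contraction factor be below $1/2$ appears only in its proof. The
argument of the logarithm in its sample size is inverted. Finally, its proof
applies the alignment hypothesis in a form that the printed definition does
not provide. We assume the form that is applied, and Section~\ref{sec_align}
shows that the theorem is false under the printed wording.

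Similar iterations have been studied since. In \cite{cai}, the authors
consider performatively stable control of linear systems. In \cite{msml}, the
authors prove convergence of a conformal planning loop, assuming a Lipschitz
planner and a common lower bound on the score densities. In \cite{md}, the
authors study conformal coverage at a performative equilibrium. These works
concern other algorithms, and we know of no other proof of the theorem of
\cite{zrd}.

Several of our tools are classical. The overall scheme, a contraction
perturbed by sampling errors with summable failure probabilities, comes from
\emph{performative prediction} \cite{perdomo} and is also that of \cite{zrd}.
Quadratic growth is a standard route to the stability of minimizers
\cite{bs}. The tail comparison \eqref{eq_tail} is a known bound in reliability
theory \cite{bp}. Reducing a sample quantile to a binomial count is standard
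(see, e.g., \cite{xia}), and we estimate the count by Chernoff's method
\cite{chernoff}. Our contribution is the midpoint comparison and the use of
relative errors to close the recursion.

\section{Problem Statement}
We work in the setting of \cite{zrd}. The state obeys
\[
 x(t+1)=\hat f(t,x(t),u(t))+w(t),\quad t=0,\dots,T-1,
\]
with $\hat f$ and $x(0)$ known. The open-loop control $\bu=(u(t))_t$ lies in a
nonempty closed convex set $U\subseteq\R^{mT}$. The law of the noise
$\bw=(w(t))_t\in\R^{nT}$ is unknown and depends on $\bu$. The cost of the
resulting trajectory is a continuous function $L(\bw,\bu)$, differentiable in
$\bu$. We write $\nabla L$ for its gradient in the control and $|\cdot|$ for
the Euclidean norm.

For a vector of radii $\br\in[0,\infty)^T$, define
\begin{gather*}
 B(\br)=\{\bw: |w(t)|\le r_t \text{ for all } t\},\\
 G_{\br}(\bv)=\max_{\bw\in B(\br)}L(\bw,\bv),\quad
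 S(\br)=\argmin_{\bv\in U}G_{\br}(\bv).
\end{gather*}
Fix $p\in(0,1)$ and put $q=p/T$. Let $Q_t(\bu)$ be the $(1-q)$-quantile of
$|w(t)|$ under the control $\bu$, and let $Q(\bu)=(Q_t(\bu))_t$. Then
$B(Q(\bu))$ contains the noise with probability at least $1-p$.

\begin{definition}[Performatively stable control]
A control $\ups\in U$ is \emph{performatively stable} if $S(Q(\ups))=\ups$.
\end{definition}

\section{Methods}
We recall the two iterations of \cite{zrd}. Both start there from the optimal
noise-free control, but our analysis allows any $\bu_0\in U$.

\subsection{The Empirical Iteration}
At step $i\ge1$, E-IRPC draws $N=N_i$ fresh independent trajectories under
$\bu_{i-1}$. It takes $\hat Q_t(\bu_{i-1})$ to be the $k$-th largest observed
value of $|w(t)|$ and sets
\[
 \bu_i=S(\hat Q(\bu_{i-1})).
\]
We allow any rank $k\in\{1,\dots,N\}$ with $|k-Nq|\le1$. This includes the
conformal rank $\lfloor(N+1)q\rfloor$ and the ranks $\lfloor Nq\rfloor$ and
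$\lfloor Nq\rfloor+1$, all of which occur in \cite{zrd}.

\subsection{The Ideal Iteration}
The ideal version, I-IRPC, has access to the exact quantiles and sets
$\bu_i=S(Q(\bu_{i-1}))$.

\section{Main Results}
After listing the assumptions, we treat I-IRPC and then E-IRPC. The last
subsection concerns the wording of the alignment hypothesis and is not used in
the proofs.

\subsection{Preliminaries}
\begin{assumption}[Strong convexity]\label{a_sc}
For each $\bw$, the function $L(\bw,\cdot)$ is $\lambda$-strongly convex
on $U$.
\end{assumption}

\begin{assumption}[Smoothness in the noise]\label{a_sm}
For all $\bw,\bw'$ and $\bv\in U$,
$|\nabla L(\bw,\bv)-\nabla L(\bw',\bv)|\le\beta|\bw-\bw'|$.
\end{assumption}

\begin{assumption}[Lipschitz quantiles]\label{a_lip}
Each $Q_t$ is $\epsilon_t$-Lipschitz on $U$.
\end{assumption}

\begin{definition}[Aligned radii]
Two vectors $\br,\br'$ are \emph{aligned} if, for every $\bv\in U$, the
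function $L(\cdot,\bv)$ has maximizers $\bw$ over $B(\br)$ and $\bw'$ over
$B(\br')$ such that $|\bw-\bw'|\le|\br-\br'|$.
\end{definition}

Equality holds when, for each $t$, the worst-case noises $w(t)$ and $w'(t)$
lie on the boundaries of their balls and point in the same direction.

\begin{assumption}[Alignment]\label{a_al}
For all $\bu,\bu'\in U$, (a) $Q(\bu)$ and $Q(\bu')$ are aligned, and
(b) $Q(\bu)$ and $\hat Q(\bu)$ are almost surely aligned.
\end{assumption}

Assumptions~\ref{a_sm} and \ref{a_al}(a) are the properties used in steps (i)
and (ii) of the proof of \cite[Theorem~3]{zrd}, the latter with equality.
Part (b) is used when those steps are repeated for the empirical sets in the
proof of \cite[Theorem~5]{zrd}. Throughout, we write
\[
 \alpha=\frac{\beta}{\lambda}\Big(\sum_{t=0}^{T-1}\epsilon_t^2\Big)^{1/2}.
\]

We need two elementary facts. First, $G_{\br}$ is continuous, and it is
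$\lambda$-strongly convex as a maximum of such functions. Hence it has a
unique minimizer $S(\br)$, and
\begin{equation}\label{eq_growth}
 G_{\br}(\bz)-G_{\br}(S(\br))\ge\tfrac{\lambda}{2}|\bz-S(\br)|^2
 \quad(\bz\in U).
\end{equation}
Second, $e^x\ge1+x+x^2/2+x^3/6$ for all real $x$, so
\begin{equation}\label{eq_exp}
 e^x-1-x\ge x^2/3\quad(x\ge-1).
\end{equation}

\subsection{Convergence}
\begin{lemma}[Midpoint comparison]\label{l_mid}
Under Assumptions~\ref{a_sc} and \ref{a_sm}, aligned radii satisfy
$|S(\br)-S(\br')|\le\frac{\beta}{\lambda}|\br-\br'|$.
\end{lemma}

\begin{proof}
Let $\bz$ be the midpoint of $\bv=S(\br)$ and $\bv'=S(\br')$, and put
$\bd=\bz-\bv=\bv'-\bz$. Take the maximizers $\bw,\bw'$ that alignment provides
at $\bz$. By strong convexity, the choice of $\bw$, and \eqref{eq_growth},
\begin{align*}
 \nabla L(\bw,\bz)^\top\bd
 &\ge L(\bw,\bz)-L(\bw,\bv)+\tfrac{\lambda}{2}|\bd|^2\\
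 &\ge G_{\br}(\bz)-G_{\br}(\bv)+\tfrac{\lambda}{2}|\bd|^2
 \ \ge\ \lambda|\bd|^2 .
\end{align*}
By symmetry, $-\nabla L(\bw',\bz)^\top\bd\ge\lambda|\bd|^2$. Adding the two
inequalities gives
\[
 2\lambda|\bd|^2\le\beta|\bw-\bw'|\,|\bd|\le\beta|\br-\br'|\,|\bd|.
\]
Since $|\bv-\bv'|=2|\bd|$, the claim follows.
\end{proof}

At a minimizer, $G_{\br}$ may have a kink. Only some subgradients there
certify optimality, and the aligned noise need not produce one of them. At the
midpoint this difficulty disappears, because every worst-case noise works.

\begin{theorem}[Convergence of I-IRPC]\label{t_ideal}
Let Assumptions~\ref{a_sc}--\ref{a_lip} and \ref{a_al}(a) hold, with
$\alpha<1$. Then $S\circ Q$ is an $\alpha$-contraction, there is exactly one
performatively stable control $\ups$, and I-IRPC satisfies
$|\bu_i-\ups|\le\alpha^i|\bu_0-\ups|$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l_mid} and Assumption~\ref{a_lip}, the map $S\circ Q:U\to U$ is
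$\alpha$-Lipschitz. Apply Banach's theorem.
\end{proof}

As $\alpha\le e^{\alpha-1}$, the error is at most $\delta$ once
\begin{equation}\label{eq_time}
 i\ge(1-\alpha)^{-1}\log\big(|\bu_0-\ups|/\delta\big).
\end{equation}
This is the conclusion of \cite[Theorem~3]{zrd}.

\subsection{Finite Sample Results}
The \emph{hazard rate} of a nonnegative random variable with density $f$ and
distribution function $F$ is $f/(1-F)$, defined where $F<1$.

\begin{assumption}[Monotone hazard rate]\label{a_hr}
For every $\bu\in U$ and every $t$, the variable $|w(t)|$ has a density and a
non-decreasing hazard rate.
\end{assumption}

This is weaker than \cite[Assumption~6]{zrd}, which also asks for a positive
hazard rate and a continuously differentiable density.

\begin{lemma}[Relative error of a sample quantile]\label{l_q}
Let $X\ge0$ have a density and a non-decreasing hazard rate, and let $\xi$ be
its $(1-q)$-quantile. Let $\hat\xi$ be the $k$-th largest of $N$ independent
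copies of $X$, where $|k-Nq|\le1$. For $s\in(0,1)$ and
$\theta=\min\{1,s\log(1/q)\}$,
\[
 \Prob\big(|\hat\xi-\xi|>s\xi\big)\le4e^{-Nq\theta^2/3}.
\]
\end{lemma}

\begin{proof}
The function $H(x)=-\log\Prob(X>x)$, with values in $[0,\infty]$, is the
integral of the hazard rate and is therefore convex. Since $H(0)=0$ and
$H(\xi)=\log(1/q)$, convexity gives
\begin{equation}\label{eq_tail}
\begin{aligned}
 \Prob(X>(1+s)\xi)&\le q^{1+s}\le qe^{-\theta},\\
 \Prob(X>(1-s)\xi)&\ge q^{1-s}\ge qe^{\theta}.
\end{aligned}
\end{equation}
Let $K_\pm$ count the samples above $(1\pm s)\xi$, and put $\mu=Nq$. If
$|\hat\xi-\xi|>s\xi$, then either $K_+\ge k\ge\mu-1$ or $K_-\le k-1\le\mu$. A
binomial variable $K$ satisfies
$\mathbb{E}e^{aK}\le\exp((e^a-1)\mathbb{E}K)$ for every real $a$. Markov's
inequality with $a=\pm\theta$ and \eqref{eq_tail} thus yield
\begin{align*}
 \Prob(K_+\ge\mu-1)&\le e^{\theta}\exp\big(-\mu(e^{-\theta}-1+\theta)\big),\\
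 \Prob(K_-\le\mu)&\le\exp\big(-\mu(e^{\theta}-1-\theta)\big).
\end{align*}
By \eqref{eq_exp}, the sum is at most $(e+1)e^{-\mu\theta^2/3}$.
\end{proof}

\begin{theorem}[Convergence of E-IRPC]\label{t_main}
Let Assumptions~\ref{a_sc}--\ref{a_hr} hold, and let $\alpha<\rho<1$ and
$\delta>0$. Put $R=\frac{\beta}{\lambda}|Q(\ups)|$ and
\[
 s=\frac{(\rho-\alpha)\delta}{R+\delta},\qquad
 \theta=\min\Big\{1,\ s\log\frac Tp\Big\}.
\]
Suppose that
\begin{equation}\label{eq_N}
 N_i\ge\frac{3T}{p\,\theta^2}\log\frac{8Ti^2}{p}\quad\text{for all }i\ge1.
\end{equation}
Then, with probability at least $1-p$, E-IRPC satisfies
\[
 |\bu_i-\ups|\le\max\{\rho^i|\bu_0-\ups|,\ \delta\}
 \quad\text{for all }i\ge0.
\]
\end{theorem}

\begin{proof}
Conditionally on $\bu_{i-1}$, Lemma~\ref{l_q} and \eqref{eq_N} show that
\[
 |\hat Q_t(\bu_{i-1})-Q_t(\bu_{i-1})|\le s\,Q_t(\bu_{i-1})
\]
fails with probability at most $p/(2Ti^2)$. Since $\sum_{i\ge1}i^{-2}<2$, with
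probability at least $1-p$ it holds for all $t$ and $i$. We work on this event.

Write $D_i=|\bu_i-\ups|$ and $\bu=\bu_{i-1}$. By Lemma~\ref{l_mid},
Theorem~\ref{t_ideal} and Assumption~\ref{a_lip},
\begin{align*}
 D_i&\le|S(\hat Q(\bu))-S(Q(\bu))|+|S(Q(\bu))-\ups|\\
 &\le s\tfrac{\beta}{\lambda}|Q(\bu)|+\alpha D_{i-1}\\
 &\le s(R+\alpha D_{i-1})+\alpha D_{i-1}\\
 &\le\big(s(R/\delta+1)+\alpha\big)\max\{D_{i-1},\delta\}\\
 &=\rho\max\{D_{i-1},\delta\}.
\end{align*}
Induction on $i$ finishes the proof.
\end{proof}

The form stated in \cite{zrd} follows by choosing $\rho$. There the hazard
rates are positive and non-decreasing on $[0,\infty)$, so the $T$ hazard rates
at the single control $\ups$ have a common lower bound $h>0$.

\begin{corollary}[Theorem~5 of \cite{zrd}]\label{c_main}
Let Assumptions~\ref{a_sc}--\ref{a_hr} hold, with $\alpha<1/2$ and $h$ as
above, and let $\delta\in(0,1)$. There is a constant $c=c(p,h)$ such that, if
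\begin{equation}\label{eq_O}
 N_i\ge\frac{c\,T}{\delta^2}\Big(1+\frac{\beta^2T}{\lambda^2}\Big)
 \log\frac{8Ti^2}{p},
\end{equation}
then with probability at least $1-p$ we have $|\bu_i-\ups|\le\delta$ for all
$i$ satisfying \eqref{eq_time}. In particular, this holds for all
$i\ge(1-2\alpha)^{-1}\log(|\bu_0-\ups|/\delta)$.
\end{corollary}

\begin{proof}
Take $\rho=e^{\alpha-1}$, so that \eqref{eq_time} gives
$\rho^i|\bu_0-\ups|\le\delta$. By \eqref{eq_exp},
$\rho-\alpha\ge(1-\alpha)^2/3\ge1/12$. Integrating the hazard rate gives
$hQ_t(\ups)\le\log(T/p)$. Therefore
\[
 \frac1\theta\le1+\frac{12(R+\delta)}{\delta\log(T/p)}
 \le\frac1\delta\Big(1+\frac{12}{\log(1/p)}
 +\frac{12\beta\sqrt T}{\lambda h}\Big),
\]
and \eqref{eq_O} implies \eqref{eq_N} for a suitable $c(p,h)$.
\end{proof}

With its logarithm corrected, the sample size of \cite{zrd} is
\[
 \mathcal O\Big(\frac{T^3}{\alpha^2\delta^2}\log\frac{\pi^2i^2T^2}{6p}\Big),
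\]
where the constant depends on $p$ and on the noise. The passage from quantile
error to control error in \cite{zrd} requires either that this constant also
absorb $\beta/\lambda$, or that $\beta/\lambda\le\sqrt T$. Our bound
\eqref{eq_O} is within the stated order in both cases. It replaces
$T^3/\alpha^2$ by $T^2$ in the first case and by $T^3$ in the second.

\subsection{The Wording of the Alignment Hypothesis}\label{sec_align}
As printed, \cite[Definition~3]{zrd} asks only that the two maximizers have the
same direction, and only for the ideal sets. The next examples show that each
of these limitations makes the theorem false. Both losses have bounded second
derivatives, so the failure does not depend on how ``smooth in $\bw$'' is read.

\begin{example}[A common direction does not suffice]
Take $T=n=m=1$, $\lambda\ge1$, $U=[-1/\lambda,0]$, and
\[
 L(w,v)=\tfrac{\lambda}{2}v^2+\phi(v+w),\qquad\phi(x)=(x-2)\chi(x).
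\]
Here $\chi\ge0$ is smooth, vanishes at $1$, and equals $1$ outside $(0,2)$.
Let $|w|$ be exponential with $Q(u)=2-u$. Then $\alpha=\max|\phi''|/\lambda$ is
as small as we like. The maximum of $\phi(v+w)$ over $|w|\le2-u$ is
$\max\{0,v-u\}$, attained at $w=1-v$ or at $w=2-u$. Both are positive, so the
printed condition holds. However, $\frac{\lambda}{2}v^2+\max\{0,v-u\}$ is
minimized over $U$ at $v=u$. Every control is therefore stable, and uniqueness
fails.
\end{example}

\begin{example}[Aligning the ideal sets does not suffice]
Take one noise block $w=(w_1,w_2)\in\R^2$ and $U=[0,1]$. With $y=\sin w_1$ and
$\sigma=\sqrt{1+|w|^2}$, let
\[
 L(w,v)=\tfrac12v^2-vy^2+y\sin\sigma+\sigma .
\]
This can be viewed as the stage cost at time $1$ when $x(1)=w(0)$. Let $|w|$
be exponential with $Q=\sqrt{\pi^2-1}$, whatever the control. Then any
Lipschitz constant is admissible for $Q$, so we may take $\alpha=1/4$. Both
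Assumption~\ref{a_al}(a) and the printed condition hold, since there is only
one ideal set.

For fixed $w_1$, the loss is non-decreasing in $\sigma$, so its maximum over
$|w|\le r$ is attained on the boundary. Let $r\ge\pi/2$, and define the real
number $b$ by $2b^3=\sin\sqrt{1+r^2}$. Up to a constant,
\[
 G_r(v)=\max_{|y|\le1}\big(\tfrac12v^2-vy^2+2b^3y\big).
\]
The pair $(v,y)=(b^2,b)$ is a saddle point, so $S(r)=b^2$. Hence $u_{PS}=0$,
and $S(r)$ is of exact order $|r-Q|^{2/3}$ near $Q$. The sample quantile is
asymptotically normal at scale $N^{-1/2}$, so each iterate has error of order
$N^{-1/3}$. If $N$ is of order $\delta^{-2}$ up to logarithms, the probability
that a given iterate $u_i$, $i\ge1$, lies within $\delta$ of $u_{PS}$ tends to
$0$ with $\delta$.
\end{example}

In sum, Lemma~\ref{l_mid} gives the stable control and the ideal rate
(Theorem~\ref{t_ideal}). Adding Lemma~\ref{l_q} gives the finite-sample
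guarantee (Theorem~\ref{t_main}), of which the corrected main theorem of
\cite{zrd} is a special case (Corollary~\ref{c_main}).

\section{Conclusion}
The convergence of E-IRPC follows from one gradient comparison at a midpoint
and one binomial estimate. The choice $\rho=e^{\alpha-1}$ in
Theorem~\ref{t_main} also shows that the empirical iteration meets the
iteration bound \eqref{eq_time} of the ideal one throughout the range
$\alpha<1$. Alignment remains the most restrictive hypothesis. Our examples
show that it cannot simply be dropped, and weaker substitutes are a natural
subject for further work.

\end{document}
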